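\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[b5paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ts}[1]{\llbracket #1\rrbracket}

\title{Global Correspondence via Inclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inference in modal logic is globally valid on a class of frames if it preserves truth throughout every model on those frames. Wen found the first-order frame condition under which the scheme from $\Diamond^{i}\Box^{j}\varphi$ to $\Box^{k}\Diamond^{l}\varphi$ is globally valid. We first give a simpler proof of this theorem, for all exponents and all classes of frames. A countermodel is described by a chain of two inclusions, and deleting the middle term leaves the negation of the frame condition. The deletion is an elementary case of Ackermann's elimination method, and needs only that inclusion is reflexive and transitive. Next we apply the argument to premises with any string of boxes and diamonds. Lastly, we reprove Wen's identification of update consequence with global $\mathsf{S5}$ consequence, using one induction in place of three.
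\end{abstract}

\section{Introduction}

Let $\mathsf{F}$ be a class of frames. A formula $\varphi$ is a global consequence of $\Gamma$ over $\mathsf{F}$, written $\Gamma\vDash_{\mathsf{F}}^{g}\varphi$, if no frame in $\mathsf{F}$ carries a countermodel, i.e.\ a model in which all members of $\Gamma$ are true everywhere and $\varphi$ is false somewhere. For local consequence, written $\Gamma\vDash_{\mathsf{F}}\varphi$, a countermodel need only make $\Gamma$ true at a world where $\varphi$ is false (see \cite{BRV}). The local validity of the scheme from $\Diamond^{i}\Box^{j}\varphi$ to $\Box^{k}\Diamond^{l}\varphi$ corresponds to the confluence condition of Lemmon and Scott \cite{LS}. Wen \cite[Theorem 33]{Wen} obtained the condition for its global validity. This is the general result of \cite{Wen}, covering nine facts given there separately, and we take it as the main theorem of that paper. Our aim is to simplify its proof.

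Wen proves the two directions separately, by a chase through five worlds and by the construction of a countermodel. The theorem can also be reached through general theory. With the universal modality studied by Goranko and Passy \cite{GP}, it becomes an instance of Sahlqvist's theorem \cite{Sahl}. Sza{\l}as \cite{Sz} and Conradie, Goranko and Vakarelov \cite{CGV} compute correspondents using Ackermann's lemma \cite{Ack}, and Zhao \cite{Zhao} gives such an algorithm for quasi-inequalities. Conradie, Palmigiano and Sourabh \cite{CPS} present correspondence by calculation with truth sets. We use none of these results, but we borrow two ideas: the elimination of a set variable by its extreme value is Ackermann's, and the extreme value here is the valuation in Wen's countermodel. What we add is the arrangement of premise and conclusion in a single chain of inclusions, from which both directions are read off.

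Throughout, a frame is a pair $(W,R)$ with $W\neq\emptyset$ and $R\subseteq W\times W$, and $\mathcal{L}_{\Box}$ is the basic modal language. For $n\in\mathbb{N}$, $R^{n}$ is the $n$-fold composition of $R$, with $R^{0}$ the identity, and $R^{n}(x)=\{u\mid R^{n}xu\}$. The truth set of a formula in a model is the set of worlds at which it is true. The class of frames whose relation is an equivalence is $\mathsf{S5}$.

Section~\ref{sec:corr} proves the main theorem and lists its instances. Section~\ref{sec:app} applies the argument to other premises and to local consequence. Section~\ref{sec:upd}, which is independent of these, shortens the proof of Wen's theorem on update consequence. Section~\ref{sec:end} closes with a few remarks.

\section{Global Correspondence}\label{sec:corr}

We begin by writing the usual truth conditions as inclusions.

\begin{fact}\label{fact:truth}
Let $P$ be the truth set of $\varphi$ in a model on $(W,R)$. Then
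\begin{enumerate}
\item $\Box^{j}\varphi$ is true at $z$ iff $R^{j}(z)\subseteq P$;
\item $\Diamond^{l}\varphi$ is false at $x$ iff $P\subseteq W-R^{l}(x)$.
\end{enumerate}
\end{fact}

Thus a true box bounds $P$ from below, and a false diamond bounds it from above. Consider, for example, the scheme from $\Box\varphi$ to $\varphi$. A countermodel amounts to a world $x$ and a set $P$ with $R(y)\subseteq P\subseteq W-\{x\}$ for all $y$. There is room for such a $P$ iff $R(y)\subseteq W-\{x\}$ for all $y$. So the scheme is globally valid iff every world has a predecessor. The general case is no harder.

\begin{thm}[\cite{Wen}, Theorem 33]\label{thm:main}
Let $i,j,k,l\in\mathbb{N}$ and let $\mathsf{F}$ be any class of frames. Then $\Diamond^{i}\Box^{j}\varphi\vDash_{\mathsf{F}}^{g}\Box^{k}\Diamond^{l}\varphi$ for all $\varphi\in\mathcal{L}_{\Box}$ iff every frame in $\mathsf{F}$ satisfies
\begin{equation}\label{eq:cond}
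\forall w\forall x\exists y\forall z\exists u\,(R^{k}wx\land R^{i}yz\to R^{l}xu\land R^{j}zu).
\end{equation}
\end{thm}

\begin{proof}
Fix a frame $(W,R)$. Every subset of $W$ is the truth set of an atom under some valuation. So the frame carries a countermodel to an instance of the scheme iff, for some $w,x$ with $R^{k}wx$, there is a set $P$ such that
\begin{equation}\label{eq:chain}
\forall y\ \exists z\in R^{i}(y):\quad R^{j}(z)\subseteq P\subseteq W-R^{l}(x).
\end{equation}
Indeed, the left inclusion makes the premise true at every $y$, and the right one makes the conclusion false at $w$. The right end of the chain does not depend on $y$ or $z$, and may itself serve as $P$. Hence $P$ exists iff
\begin{equation}\label{eq:short}
\forall y\ \exists z\in R^{i}(y):\quad R^{j}(z)\subseteq W-R^{l}(x).
\end{equation}
To say that \eqref{eq:short} holds for some $w,x$ with $R^{k}wx$ is to deny \eqref{eq:cond}.
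\end{proof}

\begin{rem}
The truth conditions are unfolded once, in \eqref{eq:chain}, and no modal reasoning follows. Wen's argument for the sufficiency of \eqref{eq:cond} is replaced by the step from \eqref{eq:chain} to \eqref{eq:short}, which is the transitivity of $\subseteq$. The verification of the countermodel is replaced by the converse step, which is the reflexivity of $\subseteq$. The assumption $W\neq\emptyset$ serves only to move conjuncts across quantifiers that do not bind them.
\end{rem}

\begin{rem}
The route through general theory first rewrites the scheme as the Sahlqvist implication $\Diamond^{k}\Box^{l}q\to E\Box^{i}\Diamond^{j}q$, where $E$ means `at some world'. It then translates this formula, isolates a minimal valuation, and substitutes it, appealing to the monotonicity of positive formulas. Up to complementation the substituted set is ours. The proof above does without the extended language, the translation and the monotonicity lemma.
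\end{rem}

The table gives Facts 24--32 of \cite{Wen}, in their original order. Each condition comes from negating \eqref{eq:short}.

\begin{center}
\small
\begin{tabular}{ll|c|l}
Premise & Conclusion & $i,j,k,l$ & Frame condition\\
\hline
$\varphi$ & $\Box\varphi$ & $0,0,1,0$ & none\\
$\Diamond\varphi$ & $\varphi$ & $1,0,0,0$ & $\forall x\exists y\ R(y)\subseteq\{x\}$\\
$\Diamond\Diamond\varphi$ & $\Diamond\varphi$ & $2,0,0,1$ & $\forall x\exists y\ R^{2}(y)\subseteq R(x)$\\
$\Diamond\Box\varphi$ & $\Box\varphi$ & $1,1,1,0$ & $\forall w\,\forall x{\in}R(w)\,\exists y\,\forall z{\in}R(y)\ Rzx$\\
$\Box\varphi$ & $\varphi$ & $0,1,0,0$ & $\forall x\exists y\ Ryx$\\
$\varphi$ & $\Diamond\varphi$ & $0,0,0,1$ & $\forall x\exists y\ Rxy$\\
$\Box\varphi$ & $\Diamond\varphi$ & $0,1,0,1$ & $\forall x\exists y\ R(x)\cap R(y)\neq\emptyset$\\
$\varphi$ & $\Box\Diamond\varphi$ & $0,0,1,1$ & $\forall w\,\forall x{\in}R(w)\,\exists y\ Rxy$\\
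$\Diamond\Box\varphi$ & $\varphi$ & $1,1,0,0$ & $\forall x\exists y\,\forall z{\in}R(y)\ Rzx$
\end{tabular}
\end{center}

\section{Applications}\label{sec:app}

The two propositions of this section also fall under Sahlqvist theory. We include them because they explain the quantifiers in \eqref{eq:cond}.

\subsection{Arbitrary Modalities in the Premise}

Let $M=M_{1}\cdots M_{n}$ be a string of boxes and diamonds, possibly empty. Let $Q_{m}$ be $\forall$ if $M_{m}=\Box$ and $\exists$ if $M_{m}=\Diamond$, and let $\overline{Q}_{m}$ be the other quantifier.

\begin{prop}\label{prop:string}
For any $k,l\in\mathbb{N}$ and any class of frames $\mathsf{F}$, $M\varphi\vDash_{\mathsf{F}}^{g}\Box^{k}\Diamond^{l}\varphi$ for all $\varphi\in\mathcal{L}_{\Box}$ iff every frame in $\mathsf{F}$ satisfies
\begin{equation}\label{eq:string}
\forall w\ \forall x{\in}R^{k}(w)\ \exists y_{0}\ \overline{Q}_{1}y_{1}{\in}R(y_{0})\cdots\overline{Q}_{n}y_{n}{\in}R(y_{n-1}):\ R^{l}xy_{n}.
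\end{equation}
\end{prop}

\begin{proof}
A frame carries a countermodel iff, for some $w,x$ with $R^{k}wx$, some $P\subseteq W-R^{l}(x)$ satisfies
\[
\forall y_{0}\ Q_{1}y_{1}{\in}R(y_{0})\cdots Q_{n}y_{n}{\in}R(y_{n-1}):\ y_{n}\in P.
\]
This statement stays true when $P$ grows, so it holds for some such $P$ iff it holds for $P=W-R^{l}(x)$. Negating gives \eqref{eq:string}.
\end{proof}

\subsection{Local Consequence}

\begin{prop}
Proposition~\ref{prop:string} remains true if $\vDash_{\mathsf{F}}^{g}$ is replaced by $\vDash_{\mathsf{F}}$, provided that in \eqref{eq:string} we drop $\exists y_{0}$ and put $y_{0}=w$.
\end{prop}

\begin{proof}
The premise is now required only at $w$. So drop $\forall y_{0}$ and put $y_{0}=w$ in the preceding proof.
\end{proof}

For $M=\Diamond^{i}\Box^{j}$ this is the Lemmon--Scott condition. The global condition differs from it only in allowing $y_{0}$ to be any world.

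\section{Update Consequence}\label{sec:upd}

Update semantics is due to Veltman \cite{Velt}, and van Eijck and de Vries \cite{EV} related it to S5. Holliday and Icard \cite{HI} pointed out that the neighbouring notion of informational consequence is global consequence over universal models. Wen showed that update consequence is global consequence over $\mathsf{S5}$, for the language $\mathcal{L}_{\Box;}$ built from atoms by $\neg$, $\land$, $\Box$ and a dynamic conjunction `$;$'. That proof uses three inductive lemmas \cite[Lemmas 46--48]{Wen}, together with the invariance of $\mathcal{L}_{\Box;}$ under generated submodels. We replace all four by one lemma.

\begin{defn}
Let $V$ be a valuation on a nonempty set $W$. The \emph{update} of a state $s\subseteq W$ by a formula of $\mathcal{L}_{\Box;}$ is given by
\begin{itemize}
\item $s[p]=s\cap V(p)$ and $s[\neg\varphi]=s-s[\varphi]$;
\item $s[\varphi\land\psi]=s[\varphi]\cap s[\psi]$ and $s[\varphi;\psi]=s[\varphi][\psi]$;
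\item $s[\Box\varphi]=s$ if $s[\varphi]=s$, and $s[\Box\varphi]=\emptyset$ otherwise.
\end{itemize}
The state $s$ \emph{supports} $\varphi$ if $s[\varphi]=s$. We write $\Gamma\vDash_{U}\varphi$ if, for all $W$ and $V$, each state that supports every member of $\Gamma$ supports $\varphi$.
\end{defn}

In a relational model, $\varphi;\psi$ is true at $w$ iff $\varphi$ is true at $w$ and $\psi$ is true at $w$ in the restriction of the model to the truth set of $\varphi$. Given a model $(W,R,V)$ and $X\subseteq W$, write $\ts{\varphi}_{X}$ for the truth set of $\varphi$ in the restriction to $X$, with $\ts{\varphi}_{\emptyset}=\emptyset$. Thus $\ts{\varphi;\psi}_{X}=\ts{\psi}_{Y}$, where $Y=\ts{\varphi}_{X}$.

\begin{defn}
A set $s\subseteq X$, possibly empty, is a \emph{cell} of $X$ if $R(w)\cap X=s$ for all $w\in s$.
\end{defn}

\begin{lem}\label{lem:cell}
For any model $(W,R,V)$, any $X\subseteq W$, any cell $s$ of $X$ and any $\varphi\in\mathcal{L}_{\Box;}$,
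\[
s[\varphi]=s\cap\ts{\varphi}_{X}.
\]
\end{lem}

\begin{proof}
We use induction on $\varphi$, for all $X$ and $s$ at once.
\begin{itemize}
\item The cases of atoms, $\neg$ and $\land$ are immediate from $s\subseteq X$.
\item $\varphi=\Box\psi$. Both sides are subsets of $s$. For $w\in s$ we have $R(w)\cap X=s$, so $w\in\ts{\Box\psi}_{X}$ iff $s\subseteq\ts{\psi}_{X}$ iff $s[\psi]=s$ iff $w\in s[\Box\psi]$.
\item $\varphi=\psi;\chi$. Let $Y=\ts{\psi}_{X}$. As $Y\subseteq X$, the set $s\cap Y$ is a cell of $Y$. Hence $s[\psi][\chi]=(s\cap Y)[\chi]=s\cap\ts{\chi}_{Y}=s\cap\ts{\psi;\chi}_{X}$.\qedhere
\end{itemize}
\end{proof}

\begin{thm}[\cite{Wen}, Theorem 49]
Let $\Gamma\cup\{\varphi\}\subseteq\mathcal{L}_{\Box;}$. Then $\Gamma\vDash_{U}\varphi$ iff $\Gamma\vDash_{\mathsf{S5}}^{g}\varphi$.
\end{thm}

\begin{proof}
$\Rightarrow)$ Let $\Gamma$ be true throughout an $\mathsf{S5}$ model $(W,R,V)$. Each equivalence class $s$ is a cell of $W$, so it supports $\Gamma$ by Lemma~\ref{lem:cell}. It therefore supports $\varphi$, and the lemma gives $s\subseteq\ts{\varphi}_{W}$. The classes cover $W$, so $\varphi$ is true everywhere.

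$\Leftarrow)$ Let $s\subseteq W$ support $\Gamma$ under $V$, and put $R=W\times W$. Then $s$ is a cell of itself, so $s[\psi]=\ts{\psi}_{s}$ for all $\psi$. If $s$ is empty, it supports $\varphi$. Otherwise the restriction to $s$ is an $\mathsf{S5}$ model throughout which $\Gamma$ is true, whence $s[\varphi]=\ts{\varphi}_{s}=s$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

The correspondence theorem for global consequence comes down to asking whether a set fits between given lower bounds and one upper bound. Asked in this form, the question settles both directions together. We have left aside the reductions of global to local consequence in \cite[Theorems 8 and 13]{Wen}, and claim no simplification of them.

Our argument places little restriction on the premise, but it does use the shape of the conclusion: once $x$ is chosen, there is a largest set $P$ that makes $\Diamond^{l}\varphi$ false at $x$. For a conclusion such as $\Diamond\Box\varphi$ there need be no largest falsifying set. For which strings $M$ and $N$ of boxes and diamonds is the global validity of the scheme from $M\varphi$ to $N\varphi$ a first-order property of frames? Proposition~\ref{prop:string} covers $N=\Box^{k}\Diamond^{l}$, and we do not treat the other cases here.

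\begin{thebibliography}{99}

\bibitem{Ack} W. Ackermann. Untersuchungen \"uber das Eliminationsproblem der mathematischen Logik. \emph{Mathematische Annalen}, 110:390--413, 1935.

\bibitem{BRV} P. Blackburn, M. de Rijke, and Y. Venema. \emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{CGV} W. Conradie, V. Goranko, and D. Vakarelov. Algorithmic correspondence and completeness in modal logic. I. The core algorithm SQEMA. \emph{Logical Methods in Computer Science}, 2(1), 2006.

\bibitem{CPS} W. Conradie, A. Palmigiano, and S. Sourabh. Algebraic modal correspondence: Sahlqvist and beyond. arXiv:1606.06881, 2016.

\bibitem{EV} J. van Eijck and F.-J. de Vries. Reasoning about update logic. \emph{Journal of Philosophical Logic}, 24:19--45, 1995.

\bibitem{GP} V. Goranko and S. Passy. Using the universal modality: gains and questions. \emph{Journal of Logic and Computation}, 2(1):5--30, 1992.

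\bibitem{HI} W. H. Holliday and T. F. Icard, III. Indicative conditionals and dynamic epistemic logic. In \emph{TARK 2017}, EPTCS 251, pages 337--351, 2017.

\bibitem{LS} E. J. Lemmon, in collaboration with D. Scott. \emph{An Introduction to Modal Logic}. Blackwell, 1977.

\bibitem{Sahl} H. Sahlqvist. Completeness and correspondence in the first and second order semantics for modal logic. In \emph{Proceedings of the Third Scandinavian Logic Symposium}, pages 110--143. North-Holland, 1975.

\bibitem{Sz} A. Sza{\l}as. On the correspondence between modal and classical logic: an automated approach. \emph{Journal of Logic and Computation}, 3(6):605--620, 1993.

\bibitem{Velt} F. Veltman. Defaults in update semantics. \emph{Journal of Philosophical Logic}, 25:221--261, 1996.

\bibitem{Wen} X. Wen. Modal logic via global consequence. arXiv:1910.02446, 2019.

\bibitem{Zhao} Z. Zhao. Correspondence and canonicity theory of quasi-inequalities and $\Pi_{2}$-statements in modal subordination algebras. arXiv:2206.05509, 2022.

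\end{thebibliography}

\end{document}
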